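# Corner Points of the Rate Region for Distributed Quantum Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several senders who cannot communicate with each other must transfer a shared quantum source to a receiver. The multiparty fully quantum Slepian-Wolf protocol achieves a polyhedron of rates, with a corner point for each ordering of the senders. We ask whether these points are also corners of the true rate region, which is unknown. For any number of senders and almost every finite-dimensional mixed source, they all are. If the source has full rank, each minimizes the total cost for an explicit open cone of prices. Both results follow from a single-letter outer bound that strengthens the squashed entanglement bound on the rate sum. For two unassisted senders we find the true corner points of every finite-dimensional source. We deduce that any number of senders can reach the joint entropy exactly when their source is, up to local isometries, a pure state times a product state. Examples show that the rate region need not be a contra-polymatroid and is not additive.

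## I. Introduction

A coding problem with several senders has a region of achievable rates. Its corners describe the protocols to use when the senders' channels have very different prices. In classical distributed compression, Slepian and Wolf [1] showed that separated senders can compress down to their joint entropy, and each corner of their region comes from an ordering of the senders.

The quantum problem [2] is solved when classical communication is free [3], but remains open without it. The fully quantum Slepian-Wolf (FQSW) protocol gives an inner bound for two senders [4]. Avis, Hayden and Savov [5] extended it to $m$ senders, identified its corner points, and noted that a greedy algorithm finds the cheapest one. The outer bounds of [4, 5] subtract a squashed entanglement from the inner bound, which settles the problem for separable sources. Horodecki, Oppenheim and Winter [6] expressed the optimal entanglement-assisted rate sum through a regularized quantity, the mutual independence, which was studied further in [7]. They left open whether that sum is attained at a corner. Khanian and Winter [8] found the region for generic classical-quantum ensembles, in a model where the classical part need not be sent coherently.

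We ask whether the corner points of [5] are corners of the true rate region. In other words, when prices are sufficiently unequal, is the greedy choice the best of all protocols? It is not always, since a pure entangled source needs no communication at all. We show that the exceptions have measure zero among mixed sources, for any number of senders. For two senders we also compute the corners in every exceptional case. To our knowledge, no corner of this region was previously known for generic entangled sources.

Section II defines the problem and states the results. Section III proves two entropy inequalities. We use them to prove the outer bound in section IV, the optimality of the corner points in section V, and the two-sender formula in section VI. Section VII gives two examples of what happens between the corners.

**Notation:** All systems are finite dimensional and logarithms are binary. We write $H$ for the von Neumann entropy, $I(A;B|E)$ for the conditional mutual information, and $d_A$ for the dimension of $A$. We abbreviate $A_1\cdots A_{l-1}$ to $A_{<l}$, and similarly for $A_{\le l}$ and $A_{>l}$. An *extension* of a state $\omega^F$ is a state $\omega^{YF}$ with that marginal. The extensions are exactly the states obtained by applying a channel with output $Y$ to a purifying system of $F$.

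## II. The Rate Region and Its Corners

The source is a pure state $|\varphi\rangle^{A_1\cdots A_mR}$, where $R$ is an inaccessible reference. Its marginal on $A_1\cdots A_m$ is $\rho$. Given $n$ copies, Alice $i$ applies an isometry $A_i^n\to C_iW_i$ with $\log d_{C_i}\le nQ_i$. She sends $C_i$ to Charlie and keeps the waste $W_i$.

The tuple $Q=(Q_1,\dots,Q_m)$ is *achievable* if Charlie can recover $\varphi^{\otimes n}$ with fidelity tending to one. The rate region $\mathcal R$ is the closure of the set of achievable tuples. By Uhlmann's theorem, a suitable decoder exists whenever $W_1\cdots W_m$ is asymptotically product with $R^n$ in trace distance.

We call a protocol *assisted* if each sender also shares her own arbitrary pure entangled state with Charlie. Protocols are unassisted unless we say otherwise.

### A. The FQSW polyhedron

It is proved in [5] that $\mathcal R$ contains the polyhedron $\mathcal P$ defined by

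$$\sum_{i\in\mathcal K}Q_i\ \ge\ \frac12\Big[\sum_{i\in\mathcal K}H(A_i)+H(R)-H(RA_{\mathcal K})\Big]\qquad\text{for all }\mathcal K\subseteq\{1,\dots,m\}.\tag{1}$$

One vertex of $\mathcal P$ is the *corner point* $q$ with coordinates

$$q_l=\tfrac12 I(A_l;A_{<l}R).\tag{2}$$

It saturates (1) for every $\mathcal K=\{1,\dots,k\}$. The other vertices arise by renumbering the senders, so we state everything for $q$. For prices $c_1\ge\dots\ge c_m\ge0$, Edmonds' greedy algorithm [9] selects $q$ as a minimizer of $\sum_l c_lQ_l$ over $\mathcal P$.

The corresponding corner of the true region is its *lexicographic minimum*, found by minimizing $Q_1$, then $Q_2$ subject to that value of $Q_1$, and so on. It is an extreme point of $\mathcal R$.

### B. Statement of Results

Fix $k\le m$. For $l<k$ and $0\le\lambda\le1$, define

$$\Gamma_l(\lambda)=\frac12\sup_Y\Big[I(Y;A_l)-\lambda I(Y;R)-(1-\lambda)I(Y;A_{\le l}R)\Big].\tag{3}$$

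The supremum is over channels $A_{l+1}\cdots A_k\to Y$ applied to one copy of $\varphi$. A trivial $Y$ shows that $\Gamma_l\ge0$.

**Theorem II.1.** *Let $c_1\ge\dots\ge c_k>0$. Every $Q\in\mathcal R$ satisfies*

$$\sum_{l=1}^k c_l(Q_l-q_l)\ \ge\ -\sum_{l=1}^{k-1}c_l\,\Gamma_l\!\left(\frac{c_{l+1}}{c_l}\right).\tag{4}$$

*The same bound holds for assisted protocols.*

Following Gács and Körner [10], say that two disjoint subsystems have a *common bit* if they admit binary projective measurements whose outcomes always agree and are not deterministic. In terms of the two projectors, $\Pi|\varphi\rangle=\Pi'|\varphi\rangle\notin\{0,|\varphi\rangle\}$.

**Theorem II.2.** *The following hold with or without assistance.*

*(a) If $A_l$ and $A_{>l}$ have no common bit for any $l<m$, then $q$ is the lexicographic minimum of the rate region. For any fixed dimensions with $d_R\ge2$, Haar-almost every $\varphi$ satisfies this hypothesis for all orderings of the senders.*

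*(b) Let $\gamma_l\in[0,1]$ be such that $\rho\ge\gamma_l\,\mu_l^{A_l}\otimes\operatorname{Tr}_{A_l}\rho$ for some state $\mu_l$. If $c_1\ge\dots\ge c_m\ge0$ and*

$$(1-\gamma_l)\,c_{l+1}\le\gamma_l\,c_l\qquad\text{for all }l<m,\tag{5}$$

*then $q$ minimizes $\sum_lc_lQ_l$ over the rate region.*

If $\rho$ has full rank, every $\gamma_l$ can be taken positive, so each corner point is optimal for an open cone of prices. If each share has been replaced by noise with probability $\gamma$, then $\gamma_l=\gamma$ works whatever the dimensions and the number of senders. If all $\gamma_l\ge\frac12$, prices equal to 0 or 1 satisfy (5), and hence $\mathcal R=\mathcal P$. This last case includes entangled sources, such as an equal mixture of a Bell pair and white noise.

To treat sources with common bits we need the Koashi-Imoto decomposition [11, 12], in the form stated in [13, Theorem 1]. Let $\omega^{AB}$ be a state, with $A$ restricted to the support of $\omega^A$. Then

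$$A=\bigoplus_xN_x\otimes M_x,\qquad \omega^{AB}=\bigoplus_xp_x\,\nu_x^{N_x}\otimes\tau_x^{M_xB},\tag{6}$$

in such a way that every channel on $A$ preserving $\omega^{AB}$ has Stinespring isometries of the form $\bigoplus_xV_x^{N_x\to N_xE}\otimes\mathbb 1^{M_x}$.

**Theorem II.3.** *Let $m=2$, decompose $\varphi^{A_1R}$ as in (6), and put $D=\sum_xp_xH(\nu_x)$. The lexicographic minimum of the unassisted region $\mathcal R$ is*

$$\Big(\tfrac12I(A_1;R),\ H(A_2)-D\Big).\tag{7}$$

It was observed in [4] that the senders can discard any entanglement they are able to distill without communication. Theorem II.3 evaluates this saving and shows that nothing else helps at a corner. It also determines when the classical Slepian-Wolf rate sum is available.

**Corollary II.4.** *For any $m$, the unassisted region contains a point with $\sum_iQ_i=H(\rho)$ if and only if, up to local isometries,*

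$$\rho=\phi^{N_1\cdots N_m}\otimes\tau_1^{M_1}\otimes\dots\otimes\tau_m^{M_m},\tag{8}$$

*where $A_i=N_iM_i$ and $\phi$ is pure.*

## III. Two Entropy Inequalities

The first lemma extends a one-copy inequality to many copies. It adapts the classical comparison with an erasure channel [14] and the tensorization of the complete less-noisy order [15].

**Lemma III.1 (Tensorization).** *Fix a state $\omega^F$, channels $F\to G$, $G\to S$ and $G\to Z$, and $\lambda\in[0,1]$. Suppose that every extension $\omega^{YF}$ satisfies*

$$I(Y;S)\le(1-\lambda)I(Y;G)+\lambda I(Y;Z)+\kappa .\tag{9}$$

*Then every extension of $\omega^{\otimes n}$ satisfies*

$$I(Y;S^n)\le(1-\lambda)I(Y;G^n)+\lambda I(Y;Z^n)+n\kappa .$$

*Proof.* By induction it suffices to combine two independent systems $F$ and $F'$ that satisfy (9) with constants $\kappa$ and $\kappa'$. For outputs $U$ of $F$ and $U'$ of $F'$, write $[UU']=I(Y;UU')$. Independence gives

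$$[UU']=I(Y;U')+I(YU';U).$$

Since $YU'$ extends $F$, inequality (9) yields $[SU']\le(1-\lambda)[GU']+\lambda[ZU']+\kappa$. The same argument applies to the second system, so

$$[SS']\le(1-\lambda)^2[GG']+\lambda(1-\lambda)\big([GZ']+[ZG']\big)+\lambda^2[ZZ']+\kappa+\kappa'.\tag{10}$$

Dilate $G\to Z$ to an isometry $G\to Z\bar Z$. Then $[GU']-[ZU']=I(YU';\bar Z|Z)$. By data processing, this is at least as large for $U'=G'$ as for $U'=Z'$. Hence $[GZ']+[ZG']\le[GG']+[ZZ']$, and substitution in (10) finishes the proof. ∎

The second lemma says that if $Y$–$A$–$B$ is nearly a Markov chain, then $Y$ is correlated with little more than $x$ and $N_x$. The use of compactness with (6) follows the approach of Khanian and Winter [13].

We need the Fawzi-Renner theorem [16]: for every state $\omega^{YAB}$, some channel $\mathcal S:A\to AY$ makes the squared fidelity between $\mathcal S(\omega^{AB})$ and $\omega^{YAB}$ at least $2^{-I(Y;B|A)}$. We also need the Alicki-Fannes theorem [17]: the conditional entropy $H(U|Y)$ is uniformly continuous in trace distance, with a modulus depending only on $d_U$.

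**Lemma III.2 (Stability).** *Decompose $\omega^{AB}$ as in (6). Let $Z=XN$ be the output of the channel on $A$ that measures $x$, records it in $X$, and keeps $N_x$. For every $\epsilon>0$ and all sufficiently small $\lambda>0$, every extension $\omega^{YAB}$ satisfies*

$$I(Y;A)\le(1-\lambda)I(Y;AB)+\lambda I(Y;Z)+\lambda\epsilon .\tag{11}$$

*Proof.* For any state on $YAB$, put $g=I(Y;AB)-I(Y;Z)$. Inequality (11) reads $\lambda(g-\epsilon)\le I(Y;B|A)$. Since $g\le2\log d_{AB}$, it suffices to find $\delta>0$ such that $I(Y;B|A)<\delta$ implies $g\le\epsilon$ for all extensions of $\omega^{AB}$.

Suppose there is no such $\delta$. Then there are extensions $\omega_j^{Y_jAB}$ with $I(Y_j;B|A)\to0$ and $g>\epsilon$. Fawzi-Renner gives channels $\mathcal S_j:A\to AY_j$ with $\|\mathcal S_j(\omega^{AB})-\omega_j\|_1\to0$. Since

$$g=H(AB)-H(AB|Y)-H(Z)+H(Z|Y),$$

Alicki-Fannes shows that $g\ge\epsilon-o(1)$ for the states $\mathcal S_j(\omega^{AB})$, however large $Y_j$ is.

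Let $V_j:A\to AE$, with $d_E=d_A^2$, be a Stinespring isometry of $\operatorname{Tr}_{Y_j}\circ\,\mathcal S_j$. Then $\mathcal S_j$ is $V_j$ followed by a channel $E\to Y_j$. Dilating $A\to Z$ to $A\to Z\bar Z$ gives $g=I(Y;\bar ZB|Z)$, so replacing $Y_j$ by $E$ does not decrease $g$.

A subsequence of the $V_j$ converges to an isometry $V$. The state $V\omega^{AB}V^\dagger$ therefore has $g\ge\epsilon$, with $Y=E$. But the channel defined by $V$ preserves $\omega^{AB}$, so this state has the form

$$\bigoplus_xp_x\,\tilde\nu_x^{N_xE}\otimes\tau_x^{M_xB}.$$

It can be rebuilt from its marginal on $ZE$ by reading $x$ and preparing $\tau_x$. Hence $g=0$, a contradiction. ∎

## IV. Proof of the Outer Bound

We prove Theorem II.1 by following the correlations left in the waste as the senders encode one at a time. Consider a sequence of codes achieving $Q$, possibly with assistance.

**Step 1: Decoupling.** Let $C$ be everything Charlie holds before decoding, and let $W=W_1\cdots W_m$. The state of $CWR^n$ is pure, so

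$$I(W;R^n)=2nH(R)-I(C;R^n).$$

Charlie's output is close to $\varphi^{\otimes n}$. Data processing and Fannes' inequality therefore give

$$I(W;R^n)\le n\delta_n,\qquad\delta_n\to0.\tag{12}$$

**Step 2: The Cost of One Sender.** For $0\le l\le k$, consider the state in which only senders $l+1,\dots,k$ have encoded. Put

$$Y_l=W_{l+1}\cdots W_k,\qquad u_l=I(Y_l;A_{\le l}^nR^n).$$

Then $u_k=0$. By (12), $I(Y_l;R^n)\le n\delta_n$ for every $l$, and in particular $u_0\le n\delta_n$.

Now let Alice $l$ encode. Her half of any assisting state is independent of $Y_lA^n_{\le l}R^n$, and her encoding is an isometry. Discarding $C_l$ lowers a mutual information by at most $2\log d_{C_l}$, so

$$I(A_l^nY_l;A_{<l}^nR^n)=I(C_lY_{l-1};A_{<l}^nR^n)\le2nQ_l+u_{l-1}.$$

By the chain rule, the left side equals $2nq_l+u_l-I(Y_l;A_l^n)$. Therefore

$$2n(Q_l-q_l)\ \ge\ u_l-u_{l-1}-I(Y_l;A_l^n).\tag{13}$$

**Step 3: Telescoping.** For $l<k$, set $\lambda_l=c_{l+1}/c_l$. Apply Lemma III.1 with

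$$F=A_{\le l}A_{>k}R,\qquad G=A_{\le l}R,\qquad S=A_l,\qquad Z=R .$$

Since $A_{l+1}\cdots A_k$ purifies $F$, definition (3) gives hypothesis (9) with $\kappa=2\Gamma_l(\lambda_l)$. We obtain

$$I(Y_l;A_l^n)\le(1-\lambda_l)u_l+\lambda_ln\delta_n+2n\Gamma_l(\lambda_l).$$

Insert this in (13) and multiply by $c_l$:

$$2nc_l(Q_l-q_l)\ \ge\ c_{l+1}u_l-c_lu_{l-1}-c_{l+1}n\delta_n-2nc_l\Gamma_l(\lambda_l).$$

For $l=k$, (13) gives $2nc_k(Q_k-q_k)\ge-c_ku_{k-1}$. When we add these $k$ inequalities, all the $u_l$ cancel except for the term $-c_1u_0\ge-c_1n\delta_n$. Dividing by $2n$ and letting $n\to\infty$ proves (4) for achievable tuples, and hence for their closure. ∎

**Remark.** With equal prices, (4) implies the squashed entanglement bound. For any channel $R\to E$,

$$I(Y;A_l)-I(Y;R)\le I(Y;A_l|E)\le I(A_{l+1}\cdots A_k;A_l|E).$$

The right sides add up to $\sum_{l\le k}H(A_l|E)-H(A_{\le k}|E)$. For $k=m$, half the infimum of this quantity is the multiparty squashed entanglement. For $m=2$, the term $\Gamma_1(1)$ is the one-copy weak mutual independence of [7], so the equal-price bound for two senders is essentially contained in [6, 7].

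For $k<m$ it matters that $E$ is produced from $R$ alone. Theorem II.2 of [5] is stated with all extensions of $A_{\le k}$, although its proof uses only those produced from $R$, and it needs this restriction. Indeed, a pure GHZ state of three senders requires no communication, while the unrestricted statement would give $Q_1+Q_2\ge\frac12$. The conclusion of [5] for separable sources is unaffected.

## V. Proof of Optimality of the Corner Points

Theorem II.2 follows by estimating the correction terms in (4).

**Step 1: Sources without Common Bits.** Apply (6) with $A=A_l$ and $B=A_{<l}R$. Suppose there is more than one block, or that some $N_x$ has dimension greater than one. Let $\Pi$ project onto $|v\rangle\otimes M_x$, where $v$ is an eigenvector of $\nu_x$. Then $\Pi$ is a nontrivial projector on the support of $\varphi^{A}$, and it commutes with $\varphi^{AB}$.

Choose a Schmidt basis of $AB$ consisting of eigenvectors of $\Pi$. The matching Schmidt vectors of $A_{>l}$ define a projector $\Pi'$ with $\Pi|\varphi\rangle=\Pi'|\varphi\rangle$. This is a common bit.

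Under the hypothesis of (a), the system $Z$ of Lemma III.2 is therefore trivial. Comparing (11) with (3) gives

$$\Gamma_l(\lambda)/\lambda\to0\qquad\text{as }\lambda\to0.\tag{14}$$

Let $Q$ be a point of the rate region with $Q_l=q_l$ for all $l<k$, and fix $\epsilon>0$. Set $c_k=1$. By (14) we can choose $c_{k-1},\dots,c_1$ in turn, each so large that $c_l\Gamma_l(c_{l+1}/c_l)\le\epsilon$. Then (4) gives $Q_k\ge q_k-(k-1)\epsilon$. Hence $Q_k\ge q_k$. Since $q$ belongs to the region, it is the lexicographic minimum.

**Step 2: Generic Sources.** Let $d$ and $d'$ be the dimensions of $A_l$ and $A_{>l}$. Having a common bit is a symmetric relation, so we may assume $d\le d'$. Expanding $|\varphi\rangle$ in a basis of $A_{<l}R$ gives at least two $d\times d'$ coefficient matrices $T_r$. For Haar-random $\varphi$ they are independent Gaussian matrices, up to a common normalization.

A common bit satisfies $\Pi T_r=T_r\Pi'^{\mathsf T}$ for all $r$. Thus $\Pi T_rT_r^\dagger$ is Hermitian, so $\Pi$ commutes with $T_rT_r^\dagger$. Almost surely, $T_1T_1^\dagger$ has simple spectrum and $T_2T_2^\dagger$ has no zero entry in its eigenbasis. This forces $\Pi\in\{0,\mathbb 1\}$. There are finitely many orderings and values of $l$, so (a) follows.

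**Step 3: Noisy Sources.** The hypothesis of (b) is a Doeblin condition, a standard source of contraction inequalities (see [18]). Write $\gamma=\gamma_l$, let $\bar A$ denote all senders except Alice $l$, and decompose

$$\rho=(1-\gamma)\rho'+\gamma\,\mu_l\otimes\rho^{\bar A},$$

where $\rho'$ is a state with marginal $\rho^{\bar A}$. Take any $Y$ allowed in (3) and put $J=I(Y;A_lR)$.

Since $A_lR$ purifies $\bar A$, the state $\rho'$ is obtained from $\varphi$ by a channel on $A_lR$. Mutual information is convex when the marginal on $Y$ is fixed. Together with data processing, this gives

$$I(Y;A_l)\le(1-\gamma)J .$$

Next let $E$ be a copy of $A_lR$ with an additional orthogonal state $|e\rangle$. The state

$$(1-\gamma)\,\rho'\otimes|e\rangle\langle e|^E+\gamma\,\mu_l^{A_l}\otimes\varphi^{\bar AE}$$

extends $\rho$, so it is obtained by a channel $R\to E$. Hence

$$I(Y;R)\ge I(Y;E)=\gamma J .$$

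Finally, $I(Y;A_{\le l}R)\ge J$. The bracket in (3) is therefore at most $[\lambda(1-\gamma)-\gamma]J$. Under (5), all the correction terms in (4) vanish. Taking $k$ to be the last index with $c_k>0$ proves (b). ∎

## VI. Proof of the Two-Sender Formula

We now prove Theorem II.3. Here $q=(\frac12I(A_1;R),H(A_2))$.

**Step 1: Converse.** Put $Y=W_2$. Inequality (13) with $l=1$ and $k=2$ gives

$$I(Y;R^n|A_1^n)\le2n(Q_1-q_1)+n\delta_n .\tag{15}$$

In particular $Q_1\ge q_1$. Fix $\epsilon>0$, and take $\lambda$ from Lemma III.2 with $A=A_1$ and $B=R$. Lemma III.1, with $F=G=A_1R$ and $S=A_1$, extends (11) to $n$ copies. After rearranging,

$$I(Y;A_1^nR^n)\le I(Y;X^nN^n)+n\epsilon+\lambda^{-1}I(Y;R^n|A_1^n).\tag{16}$$

Without assistance, the state of $C_2YA_1^nR^n$ is pure, so

$$nQ_2\ge H(C_2)=nH(A_2)+H(Y)-I(Y;A_1^nR^n).\tag{17}$$

Because $X^n$ is classical,

$$H(Y)-I(Y;X^nN^n)=H(YN^n|X^n)-H(N^n|X^n)\ge-nD.$$

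Combining this with (15)–(17) shows that every point of $\mathcal R$ satisfies

$$Q_2+\frac2\lambda(Q_1-q_1)\ \ge\ H(A_2)-D-\epsilon .$$

At $Q_1=q_1$ we let $\epsilon\to0$ and obtain $Q_2\ge H(A_2)-D$.

**Step 2: Achievability.** Purifying (6) shows that, after local isometries,

$$|\varphi\rangle=\sum_x\sqrt{p_x}\,|x\rangle^X|x\rangle^{X'}|\nu_x\rangle^{NN'}|\tau_x\rangle^{MM'R}.$$

Alice 1 holds $XNM$ and Alice 2 holds $X'N'M'$. Fix a small $\eta>0$ and let $n_x=\lfloor n(p_x-\eta)\rfloor$. The protocol has three parts.

1. Controlled on her copy of $x^n$, each sender permutes her $N$ or $N'$ registers so that, for every $x$, the first $n_x$ registers with label $x$ occupy fixed positions. If some label occurs too rarely, she applies no permutation. She keeps the fixed positions and sends the other $O(\eta n)$ registers.
2. Alice 1 applies the FQSW encoder [4] to $X^nM^n$. At any rate above $\frac12I(XM;R)=q_1$, it leaves a waste system that is asymptotically product with $R^n$.
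3. Alice 2 applies Schumacher compression to $X'^nM'^n$. At any rate above $H(X'M')=H(A_2)-D$, it leaves an asymptotically pure waste system.

The first part changes neither the marginal on $X^nM^nR^n$ nor that on $X'^nM'^n$, because in each case the other sender holds a copy of $x^n$. The last two parts therefore act on the states for which they were designed.

By the law of large numbers, the registers kept in the first part are asymptotically in the pure state $\bigotimes_x|\nu_x\rangle^{\otimes n_x}$. An asymptotically pure system is asymptotically product with everything else. The total waste is thus decoupled from $R^n$, and Charlie can decode. Letting $\eta\to0$ proves (7). ∎

*Proof of Corollary II.4.* If (8) holds, each sender compresses $M_i$ and Charlie prepares $\phi$ himself.

Conversely, suppose $Q\in\mathcal R$ and $\sum_iQ_i=H(\rho)$. Merge all senders except Alice $i$ into one sender $\bar A$. The two resulting rates are at least $\frac12I(A_i;R)$ and $\frac12I(\bar A;R)$. These bounds add up to $H(\rho)$, so both are attained. Theorem II.3 now gives

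$$2D\ge2H(\bar A)-I(\bar A;R)=2H(A_i)-I(A_i;R).$$

On the other hand, (6) gives

$$2H(A_i)-I(A_i;R)-2D=\big[2H(X)-I(X;R)\big]+\big[2H(M|X)-I(M;R|X)\big].$$

The first bracket is at least $H(X)$ and the second is nonnegative. Hence there is one block, $A_i=N_iM_i$, and $I(M_i;R)=2H(M_i)$. By purity, $M_i$ is then product with $N_i\bar A$, and $Q_i=H(M_i)$.

This holds for every $i$, so $\rho$ has the form (8) for some state $\phi$. Finally, $\sum_iH(M_i)=\sum_iQ_i=H(\rho)$ forces $\phi$ to be pure. ∎

## VII. Between the Corners

**Example 1: A Slanted Boundary.** Let $t\ge2$, let $d>t$ be prime, and put $L=\log d$. Alice 2 holds the halves $B_1,\dots,B_t$ of $t$ maximally entangled pairs $B_iB_i'$ of local dimension $d$. An index $j\in\{1,\dots,t\}$ is prepared in uniform superposition, with one copy for Alice 1 and one for $R$. Controlled on $j$, the qudit $B_j'$ goes to $R$ and the remaining $B_i'$ go to Alice 1 in order. The corner point is $q=(\log t,\,tL)$.

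For a channel $A_2\to Y$, let $f(s)$ be the average of $I(Y;B'_{\mathcal J})$ over sets $\mathcal J$ of size $s$. Then

$$I(Y;R)=f(1),\qquad I(Y;A_1)=f(t-1),\qquad I(Y;A_1R)=f(t).$$

The increment $g_s=f(s)-f(s-1)$ is the average of $I(YB'_{\mathcal J};B_i')$ over $|\mathcal J|=s-1$ and $i\notin\mathcal J$, so it is nondecreasing in $s$. The bracket in (3) equals $\lambda(g_2+\dots+g_t)-g_t$, which is nonpositive at $\lambda=1/(t-1)$. Theorem II.1, together with its case $k=1$ for each sender, gives

$$Q_1\ge\log t,\qquad Q_2\ge L,\qquad(t-1)(Q_1-\log t)+Q_2\ge tL.\tag{18}$$

The vertices of this region are $q$ and $(\log t+L,\,L)$. The following protocol achieves $(\log t+L,\ L+\log t!)$ on a single copy.

1. Alice 1 sends $j$.
2. Alice 2 prepares a uniform superposition of permutations $\pi$, permutes her qudits accordingly, and sends $\pi$.
3. Each sender writes her computational basis string as $a(1,\dots,1)+y$ over $\mathbb F_d$, with $\sum_iy_i=0$. This is possible and unique because $d>t$. She sends $a$ and keeps $y$.

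Since Charlie holds $j$ and $\pi$, the state of the waste and $R$ is a mixture over their values. Given these values, the state of the $2t$ qudits depends only on which of Alice 2's positions is paired with each of Alice 1's. This pairing is uniform for every $j$, so the reference's copy of $j$ is decoupled from the waste and the reference qudit.

For each pairing, the state is invariant under the Pauli shift applied to all $2t$ qudits. It is also invariant under the Pauli phase applied to Alice 2's qudits and its inverse applied to the rest. On each sender's side these operations act only on $a$. The joint state of the waste and the reference qudit is therefore invariant under all Pauli operators on that qudit, so it is a product. Charlie can decode exactly.

Thus (18) describes $\mathcal R$ up to an error of $\log t!$ in $Q_2$, independent of $d$. If $(t-2)L>\log t!$, the new point has a smaller rate sum than the lexicographic minimum $q$. This cannot happen in a region defined by lower bounds on $Q_1$, $Q_2$ and $Q_1+Q_2$. Hence no choice of correction terms in (1) describes $\mathcal R$. Since (18) also holds with assistance, the optimal rate sum need not be attained at a corner of the assisted region either, which answers the question of [6].

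**Example 2: Failure of Additivity.** Let $\Phi_s$, $s\in\mathbb F_2^2$, be the Bell states, and let

$$\rho=\frac14\sum_s\Phi_s^{A_1A_2}\otimes|s\rangle\langle s|^{A_3}.$$

Apply Theorem II.1 with equal prices to any subset of senders, placing Alice 3 first if she is present. Her correction term vanishes because the purification is symmetric in $A_3$ and $R$. The other term vanishes because $A_1$ and $A_2$ are independent. So $\mathcal R=\mathcal P$, and the optimal rate sum is 3. The same holds for the source $\rho'$ obtained by exchanging Alices 1 and 3.

One copy of $\rho$ can be transferred by having Alices 1 and 3 send everything, which costs three qubits. After undoing the Pauli operator labelled by $s$, Charlie also shares an ebit with Alice 2. The same is true of $\rho'$.

Given this ebit, one copy of $\rho\otimes\rho'$, with labels $s$ and $s'$, can be transferred using five qubits.

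1. Alice 2 sends the Bell label $j$ of her two qubits by coherent superdense coding [19], using one qubit and the ebit. By entanglement swapping, the qubits of Alices 1 and 3 are then in the state $\Phi_{s+s'+j}$.
2. Alice 1 applies the Pauli operator labelled by $s'$, and Alice 3 applies the one labelled by $s$. Each sends her two-qubit label.

Charlie holds $s$, $s'$ and $j$. The waste is in the state $\frac14\sum_j\Phi_j\otimes\Phi_j$ whatever $s$ and $s'$ are, so it is decoupled from the reference. The use of swapping here resembles the superactivation of bound entanglement in [20].

Three copies of $\rho\otimes\rho'$ therefore cost $3+3+5+5=16$ qubits, whereas compressing the two sources separately costs 18. Moreover, the gap between the FQSW rate sum and the optimum is zero for $\rho$. Classical communication from Alice 3 turns $\rho$ into a Bell pair, for which the gap is one. The true correction term is therefore not an entanglement monotone, which answers a question of [5].

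## VIII. Discussion

For almost every mixed source, all the corner points of the multiparty FQSW polyhedron are corners of the true rate region. Inequality (13) explains why. A sender can gain only from correlations that her waste keeps with the more expensive senders. Without a common bit, those correlations cannot be kept unless one of the more expensive senders pays for them.

We have not determined the region between the corners in general, and we know no bound on the dimension of $Y$ in (3). For three or more senders, the absence of common bits is sufficient for optimality but not necessary, as the source $\rho$ of Example 2 shows. Is there an analogue of Theorem II.3 covering every three-sender source? Also, our counterexample to additivity uses three senders. Is the rate region additive for two?
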